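# A Laplace-transform proof of adaptive minimax response recovery under a global propensity tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the adaptive minimax theorem of CausalSmith [n.d.] for the treated causal response. The model assumes consistency, conditional exchangeability, a covariate density bounded below on $[0,1]^d$, a bounded response of known Hölder order $\beta>1$, conditionally sub-Gaussian treated residuals, and the propensity tail bound $P\{e(X)\le t\}\le Ct^{\gamma-1}$ with $\gamma>1$. At sample size $n$, the pointwise and expected spatial-supremum minimax risks are both of order

$$n^{-\beta/(2\beta+d\gamma/(\gamma-1))}.$$

With the model constants fixed, the original count-selected estimator attains this rate uniformly for $\gamma$ in any compact subinterval of $(1,\infty)$. Our upper bound rests on one inequality for the Laplace transforms of the treated cell counts, which follows from Jensen's inequality and controls mesh selection and noise together. The argument needs no ranking of cells, count-concentration event, ordered maximal inequality, or extension theorem, and it covers every $n\ge1$ at once. An explicit likelihood ratio gives the matching lower bound at every point of the closed cube, using two-valued potential outcomes.

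## 1 Introduction

This paper reproves Theorem 1 of CausalSmith [n.d.], which we call the source. That theorem concerns estimation of the mean treated potential outcome as a function of $d$ covariates. It assumes consistency, conditional exchangeability, a covariate density bounded below, a bounded Hölder response of known order $\beta>1$, and conditionally sub-Gaussian treated residuals. Overlap is restricted only by a polynomial bound, with exponent $\gamma-1>0$, on the lower tail of the propensity. The minimax rate is then

$$r_{\gamma,n}=n^{-\beta/(2\beta+D)},\qquad D=\frac{d\gamma}{\gamma-1},$$

both at a point and in expected supremum norm. One estimator, which does not use $\gamma$, attains it over compact ranges of $\gamma$. We prove the whole statement, for the same model and the same estimator.

The difficulty is that the rate has no logarithmic factor, although the loss is a maximum over a growing number of cells and the mesh is chosen from the data. The source handles this in stages. It ranks partition cubes by treated mass and bounds each mass in terms of its rank. A simultaneous Bernstein event transfers these bounds to the observed counts. A maximal inequality for variables with rank-dependent variances then controls the noise.

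We replace these stages by one estimate. Let $N_E$ be the number of treated observations in a microcell $E$ of the fit at mesh $h$. Under the density and tail assumptions,

$$\sum_E \mathbb E\exp(-uN_E)\le K\,(unh^{D})^{-\gamma},\qquad 0<u\le1. \tag{1}$$

A microcell can spoil the fit by holding too few observations or by having a large average residual. Up to constants, both probabilities are bounded by the same term $\mathbb E\exp(-uN_E)$. A union bound therefore turns (1) into a tail bound for the loss, and integration gives the rate.

Section 2 reviews earlier work. Sections 3 and 4 give the model, the estimator, and the theorem, and Section 5 compares the two proofs. The appendices contain four lemmas, followed by the proof of the theorem.

## 2 Related work

The closest work is CausalSmith [n.d., Theorem 1 and Lemmas 1–6], which contains the only earlier proof of the full statement known to us. The theorem and estimator are taken from there. So are the perturbation argument for the Gram matrix and the idea of testing a Bernoulli bump against a radial propensity. The source also identifies the two mechanisms that remove the logarithm: the tail bound makes poorly informed cells rare, and the count threshold caps the noise on fine meshes. Our contribution is the bound (1) and the argument that uses it to exploit both mechanisms directly.

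Dorn [2025], using the tail parametrization of Ma and Wang [2020], obtains this regression exponent up to polylogarithmic factors. A companion note [Dorn, 2026, Theorem 1(ii)] removes those factors from a bound in probability, with a bandwidth chosen from counts. That result treats a fixed family with uniform covariates and Gaussian outcomes, and it imposes a local anti-concentration condition on the propensity. Our account of the note relies on the source and on Dorn [2025]. Earlier benchmarks are Stone [1982], where a regular design leads to a logarithmic factor in supremum norm, and Gaïffas [2005], who derives pointwise rates for degenerate designs in one dimension.

Our individual tools are classical. Sums of exponentials of cell probabilities are familiar from occupancy problems [Karlin, 1967] and partitioning estimates [Györfi et al., 2002, Chapter 4]. Passing from a power tail at zero to decay of the Laplace transform is the elementary direction of the Tauberian theorems [Feller, 1971, Section XIII.5]. The lower bound is Le Cam's two-point method [Tsybakov, 2009, Chapter 2].

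## 3 Setup and assumptions

Fix $d\ge1$, $\beta>1$, $B,L>0$, $C\ge1$, $0<c_f\le1$, and a compact interval $\Gamma=[\gamma_{\min},\gamma_{\max}]\subset(1,\infty)$. The constants $K,K_1,K_2,\dots$ depend only on these quantities.

### 3.1 Sample and target

A law $P$ describes covariates $X\in\mathcal X=[0,1]^d$, a treatment $A\in\{0,1\}$, potential outcomes $Y(0),Y(1)$, and an observed outcome $Y$. The data are $n\ge1$ independent copies $(X_i,A_i,Y_i)$ of $(X,A,Y)$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation in this experiment, and $P_X$ for the law of $X$. The propensity and the treated response are

$$e(x)=P(A=1\mid X=x),\qquad \mu(x)=\mathbb E[Y(1)\mid X=x].$$

### 3.2 Intrinsic cube smoothness

**Definition 1 (Hölder ball).** Let $m=\lceil\beta\rceil-1$. A function $g$ on $\mathcal X$ belongs to $H^\beta(L)$ if it is continuous, its interior partial derivatives through order $m$ extend continuously to $\mathcal X$, and for all $x,x'\in\mathcal X$,

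$$|\partial^\alpha g(x)|\le L\quad(|\alpha|\le m),\qquad |\partial^\alpha g(x)-\partial^\alpha g(x')|\le L\|x-x'\|_\infty^{\beta-m}\quad(|\alpha|=m).$$

### 3.3 Observational restrictions

**Assumption 1 (Covariate density).** $X$ has a Lebesgue density that is at least $c_f$ almost everywhere on $\mathcal X$.

**Assumption 2 (Consistency and exchangeability).** $Y=AY(1)+(1-A)Y(0)$ almost surely, and $(Y(0),Y(1))\perp A\mid X$.

**Assumption 3 (Global propensity tail).** $P\{e(X)\le t\}\le Ct^{\gamma-1}$ for $0\le t\le1$.

**Assumption 4 (Treated outcomes).** For $P_X$-almost every $x$, the law of $Y$ given $(X,A)=(x,1)$ has mean in $[-B,B]$. After centering, its moment-generating function is at most $\exp(\lambda^2B^2/2)$ at every $\lambda\in\mathbb R$.

**Assumption 5 (Response smoothness).** $\mu$ has a version in $H^\beta(L)$. We always use this version.

### 3.4 Law class and risk scales

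**Definition 2 (Classes and risks).** Let $\mathcal P_\gamma$ be the class of laws satisfying Assumptions 1–5. Let $\mathcal P_\gamma^{\rm bd}$ be the subclass in which $Y(0),Y(1)\in\{0,B\}$ almost surely. For $x_0\in\mathcal X$, put

$$R_{\rm pt}(n,\gamma,x_0)=\inf_T\sup_{P\in\mathcal P_\gamma}\mathbb E|T-\mu(x_0)|,\qquad R_\infty(n,\gamma)=\inf_T\sup_{P\in\mathcal P_\gamma}\mathbb E\sup_{x\in\mathcal X}|T(x)-\mu(x)|.$$

The infima run over measurable scalar estimators and over measurable function-valued estimators with measurable loss, respectively. Define $R_{\rm bd}(n,\gamma,x_0)$ like $R_{\rm pt}$, with $\mathcal P_\gamma^{\rm bd}$ in place of $\mathcal P_\gamma$.

The effective dimension, oracle mesh, and rate are

$$D=\frac{d\gamma}{\gamma-1},\qquad h_{\gamma,n}=n^{-1/(2\beta+D)},\qquad r_{\gamma,n}=h_{\gamma,n}^\beta.$$

## 4 Main results

### 4.1 Construction

The estimator is that of CausalSmith [n.d., Definitions 4–8 and Algorithms 1–2], in shorter notation.

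**Definition 3 (Polynomial template).** Let $U(z)=(z^\alpha)_{|\alpha|\le m}\in\mathbb R^p$. Let $v_1,\dots,v_J$ be the $J=(m+1)^d$ points of the grid $\{\frac1{m+2},\dots,\frac{m+1}{m+2}\}^d$. Let $L_U$ be the Lipschitz constant of $z\mapsto U(z)U(z)^\top$ on $[0,1]^d$, from the supremum norm to the Euclidean operator norm. Set

$$G_0=\frac1J\sum_{\ell=1}^J U(v_\ell)U(v_\ell)^\top,\qquad \lambda_0=\lambda_{\min}(G_0),$$

$$\eta=\min\Big\{\frac1{2(m+2)},\frac{\lambda_0}{1+L_U}\Big\},\qquad V_\ell=v_\ell+[-\eta/2,\eta/2]^d.$$

If $b^\top G_0b=0$, the polynomial $b^\top U$ vanishes on a grid with $m+1$ values per axis. Its degree in each variable is at most $m$, so $b=0$. Hence $\lambda_0>0$ and $\eta>0$. The cubes $V_\ell$ are disjoint subsets of $(0,1)^d$, and

$$\|U(z)U(z)^\top-U(v_\ell)U(v_\ell)^\top\|_{\rm op}\le L_U\eta/2\le\lambda_0/2\qquad(z\in V_\ell). \tag{2}$$

For a dyadic mesh $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_h$ be the partition of $\mathcal X$ into half-open cubes of side $h$, with the endpoint 1 added to the last interval on each axis. For $Q\in\mathcal Q_h$ with lower corner $a_Q$, write $U_Q(x)=U((x-a_Q)/h)$. Every coordinate of $U_Q$ takes values in $[0,1]$ on $Q$.

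The *microcells* of $Q$ are the $J$ sets $a_Q+hV_\ell$. Let $\mathcal E_h$ be the family of all microcells at mesh $h$. Its members are disjoint, and each has volume $(\eta h)^d$. For $E\in\mathcal E_h$, put

$$I_E=\{i: A_i=1,\ X_i\in E\},\qquad N_E=|I_E|.$$

**Algorithm 1 (Count-selected equal-cell estimator).** The inputs are the sample and $n,d,\beta,B$.

1. Let $\mathcal H_n$ be the set of dyadic meshes $h\ge n^{-1/(2\beta+d)}$. Call $h\in\mathcal H_n$ *feasible* if $N_E\ge h^{-2\beta}$ for every $E\in\mathcal E_h$.

2. If no mesh is feasible, set $\hat h=0$ and return $\hat\mu_n=0$. Otherwise let $\hat h$ be the smallest feasible mesh.

3. For $Q\in\mathcal Q_{\hat h}$, define the equal-cell average
$$\langle\phi_i\rangle_Q=\frac1J\sum_{E\in\mathcal E_{\hat h},\,E\subset Q}\ \frac1{N_E}\sum_{i\in I_E}\phi_i,$$
and compute
$$\hat G_Q=\langle U_Q(X_i)U_Q(X_i)^\top\rangle_Q,\qquad \hat c_Q=\hat G_Q^{-1}\langle U_Q(X_i)Y_i\rangle_Q.$$

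4. For $x\in Q$, let $\hat\mu_n(x)$ be $U_Q(x)^\top\hat c_Q$ clipped to $[-B,B]$.

Averaging (2) gives $\|\hat G_Q-G_0\|_{\rm op}\le\lambda_0/2$. The inverse in step 3 therefore exists, and

$$\|\hat G_Q^{-1}\|_{\rm op}\le2/\lambda_0. \tag{3}$$

We denote the loss by

$$\Delta_n=\sup_{x\in\mathcal X}|\hat\mu_n(x)-\mu(x)|.$$

The error is continuous on each partition cube, so the supremum can be taken over rational points and is measurable.

### 4.2 Recovery guarantee

**Theorem 1 (Adaptive minimax response recovery).** Fix the parameters of Section 3.

- **(Adaptive upper bound.)** There is $K<\infty$ such that, for all $n\ge1$, $\gamma\in\Gamma$, and $P\in\mathcal P_\gamma$,
$$\mathbb E\sup_{x\in\mathcal X}|\hat\mu_n(x)-\mu(x)|\le K r_{\gamma,n}.$$

- **(Minimax rate.)** There are $c>0$, depending only on $d,\beta,B,L$, and for each $\gamma>1$ a constant $K_\gamma<\infty$, such that for all $n\ge1$ and $x_0\in\mathcal X$,
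$$c\,r_{\gamma,n}\le R_{\rm bd}(n,\gamma,x_0)\le R_{\rm pt}(n,\gamma,x_0)\le R_\infty(n,\gamma)\le K_\gamma r_{\gamma,n}.$$

This is the source's Theorem 1, with its sample-size threshold equal to one and its lower constant independent of $\gamma$ and $x_0$.

### 4.3 Statistical explanation

Suppose we want error of order $t^\beta$ for a candidate mesh $t$, and put $u=t^{2\beta}$. A microcell blocks the mesh $t$ when $uN_E<1$, and the indicator of this event is at most $3\exp(-uN_E)$. Given the design, the noise in a microcell exceeds $2Bt^\beta$ with probability at most a constant times $\exp(-2uN_E)$. Both failures are thus governed by

$$\Phi_h(u)=\sum_{E\in\mathcal E_h}\mathbb E\exp(-uN_E).$$

Because the microcells are disjoint, Jensen's inequality bounds this sum through a single expectation, the Laplace transform of $e(X)$. Assumption 3 controls that expectation, however the small propensities are arranged in space.

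The selected mesh may be finer than $t$, say $2^{-j}t$. Feasibility then forces $uN_E\ge4^{j\beta}$ in every microcell. One of the two factors $\exp(-uN_E)$ in the noise bound is therefore at most $\exp(-4^{j\beta})$, which makes the union bound over $j$ converge.

## 5 Discussion

Part of the source's length comes from rendering machine-checked proofs, so we compare ingredients rather than pages.

| Ingredient of the source's proof | Counterpart here |
|---|---|
| Hölder extension to $\mathbb R^d$ (its Lemma 2) | Taylor's formula inside the cube |
| Ranked lower bounds on treated masses (its Lemma 3) | Jensen's inequality on each microcell |
| Bernstein event, logarithmic budget, and sample-size threshold (its Lemma 5) | The binomial generating function |
| Ordered maximal inequality, made uniform in $\gamma$, and absorption of its logarithm (its Lemma 5) | One union bound |
| Entropy bound with calibrated mesh constant (its Lemma 6) | Variance of an explicit likelihood ratio |

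The main saving is in the middle three rows. We never compare the observed counts with their expectations on a high-probability event.

### 5.1 Limitations and future work

As in the source, $\beta$ is known and the treated residuals are sub-Gaussian. Our upper constant is uniform on compact ranges of $\gamma$, and we make no claim as $\gamma\downarrow1$ or $\gamma\to\infty$. We do not revisit the source's separate propositions on thin-strip designs and Gaussian families, or its question about adapting to $\beta$ and $\gamma$ together.

# Appendices

## A Identification and upper-bound proofs

In this appendix, $n\ge1$, $\gamma\in\Gamma$, and $P\in\mathcal P_\gamma$. Let $\mathcal G$ be the $\sigma$-field generated by the design $(X_i,A_i)_{i\le n}$. For a microcell $E$ of a cube $Q$, define the noise vector

$$\xi_E=\frac1{N_E}\sum_{i\in I_E}U_Q(X_i)\{Y_i-\mu(X_i)\}\in\mathbb R^p,$$

with $\xi_E=0$ when $N_E=0$.

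### A.1 Identification and microcell noise

**Lemma 1 (Response bound and noise tail).** The observed law determines $\mu$ on $\mathcal X$, and $|\mu|\le B$ there. In particular, $\Delta_n\le2B$. For every microcell $E$ and every $y>0$, almost surely,

$$\mathbb P\{\|\xi_E\|_\infty>y\mid\mathcal G\}\le2p\exp\Big(-\frac{N_Ey^2}{2B^2}\Big).$$

*Proof of Lemma 1.*

1. Assumption 3 at $t=0$ gives $e(X)>0$ almost surely. By Assumption 2, for $P_X$-almost every $x$, the law of $Y$ given $(X,A)=(x,1)$ is then the law of $Y(1)$ given $X=x$. Its mean is $\mu(x)$, which lies in $[-B,B]$ by Assumption 4. These $x$ are dense in $\mathcal X$ by Assumption 1, and $\mu$ is continuous. This proves the claims about $\mu$, and clipping gives $\Delta_n\le2B$.

2. Given $\mathcal G$, the treated residuals $Y_i-\mu(X_i)$ are independent and satisfy the exponential bound in Assumption 4. Suppose $N_E\ge1$, the other case being trivial. Each coordinate of $\xi_E$ combines $N_E$ residuals with $\mathcal G$-measurable weights in $[0,1/N_E]$. Its conditional moment-generating function is therefore at most $\exp\{\lambda^2B^2/(2N_E)\}$. Apply Markov's inequality with $\lambda=\pm N_Ey/B^2$ and sum over the $p$ coordinates. ∎

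### A.2 Deterministic error of the fit

**Lemma 2 (Error at the selected mesh).** There is $K_1\ge1$ such that, whenever $\hat h>0$,

$$\Delta_n\le K_1\Big(\hat h^\beta+\max_{E\in\mathcal E_{\hat h}}\|\xi_E\|_\infty\Big).$$

*Proof of Lemma 2.* Write $h=\hat h$ and fix $Q\in\mathcal Q_h$, with center $z$.

1. Let $\pi=U_Q^\top b$ be the degree-$m$ Taylor polynomial of $\mu$ at $z$. For $x$ in the interior of $Q$, put $\varphi(s)=\mu(z+s(x-z))$. Taylor's formula gives $s\in(0,1)$ with
$$\mu(x)-\pi(x)=\{\varphi^{(m)}(s)-\varphi^{(m)}(0)\}/m!.$$
Here $\varphi^{(m)}$ is a sum of $d^m$ terms, each an order-$m$ partial derivative of $\mu$ times a product of $m$ coordinates of $x-z$. Definition 1 gives $|\mu-\pi|\le d^mLh^\beta$ in the interior of $Q$, and hence on all of $Q$ by continuity.

2. The definition of $\hat c_Q$ yields
$$\hat G_Q(\hat c_Q-b)=\frac1J\sum_{E\in\mathcal E_h,\,E\subset Q}\xi_E+\big\langle U_Q(X_i)\,(\mu-\pi)(X_i)\big\rangle_Q.$$
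Each coordinate on the right has absolute value at most $S=\max_{E\in\mathcal E_h}\|\xi_E\|_\infty+d^mLh^\beta$. Since $\|U_Q\|_2\le\sqrt p$ on $Q$, inequality (3) gives
$$|U_Q^\top\hat c_Q-\mu|\le|U_Q^\top(\hat c_Q-b)|+|\pi-\mu|\le(2p/\lambda_0+1)\,S\quad\text{on }Q.$$
Clipping cannot increase the error, because $|\mu|\le B$. ∎

### A.3 The Laplace transform of the treated counts

The next lemma is the only place where the upper bound uses the tail exponent quantitatively.

**Lemma 3 (Summed Laplace bound).** There is $K_2<\infty$ such that, for every dyadic mesh $h$ and every $0<u\le1$,

$$\Phi_h(u)=\sum_{E\in\mathcal E_h}\mathbb E\exp(-uN_E)\le K_2\,(unh^D)^{-\gamma}.$$

*Proof of Lemma 3.*

1. *The propensity.* Since $C\ge1$, the bound in Assumption 3 holds for all $t\ge0$. Put $C_\gamma=C\int_0^\infty y^{\gamma-1}\exp(-y)\,dy$. For $s>0$,
$$\mathbb E\exp\{-s\,e(X)\}=\int_0^\infty P\{e(X)\le y/s\}\exp(-y)\,dy\le C_\gamma s^{1-\gamma}.$$

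2. *The treated masses.* Put $q_E=P(A=1,X\in E)$ and $w=c_f(\eta h)^d$. Assumption 1 gives $P_X(E)\ge w$, so $q_E\ge w\,\mathbb E[e(X)\mid X\in E]$. By Jensen's inequality,
$$\exp(-sq_E)\le\mathbb E\big[\exp\{-sw\,e(X)\}\mid X\in E\big]\le w^{-1}\,\mathbb E\big[\exp\{-sw\,e(X)\}\mathbf 1_{\{X\in E\}}\big].$$
Summing over the disjoint microcells and using step 1,
$$\sum_{E\in\mathcal E_h}\exp(-sq_E)\le C_\gamma\,w^{-\gamma}s^{1-\gamma}.$$

3. *The counts.* The count $N_E$ is binomial with parameters $n$ and $q_E$. Since $1-\exp(-u)\ge u/2$ on $[0,1]$,
$$\mathbb E\exp(-uN_E)=\big[1-q_E\{1-\exp(-u)\}\big]^n\le\exp(-unq_E/2).$$
Let $\kappa=\gamma/(\gamma-1)$ and $s=un/(2\kappa)$. As $\kappa>1$, nonnegative numbers satisfy $\sum x_E^\kappa\le(\sum x_E)^\kappa$. Hence
$$\Phi_h(u)\le\sum_E\exp(-\kappa sq_E)\le\Big(\sum_E\exp(-sq_E)\Big)^\kappa\le C_\gamma^\kappa\,(s\,w^\kappa)^{-\gamma}.$$
Because $w^\kappa=(c_f\eta^d)^\kappa h^D$, the claim holds with constant $C_\gamma^\kappa(2\kappa)^\gamma(c_f\eta^d)^{-\kappa\gamma}$. This constant is continuous in $\gamma$, hence bounded on $\Gamma$. ∎

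## B Bounded testing experiment

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that vanishes outside $[-\frac12,\frac12]^d$ and has $\psi(0)=1$. Its derivatives are bounded and Lipschitz, so it satisfies the inequalities of Definition 1 on all of $\mathbb R^d$ with some radius $M=M(d,\beta)$.

**Definition 4 (Testing pair).** Given $n\ge1$, $\gamma>1$, and $x_0\in\mathcal X$, set $h=h_{\gamma,n}\le1$ and

$$\theta=\min\Big\{\frac12,\frac{L}{B(1+M)}\Big\},\qquad g(x)=h^\beta\psi\Big(\frac{x-x_0}{h}\Big),\qquad e(x)=\min\{1,2\|x-x_0\|_\infty\}^{d/(\gamma-1)}.$$

For $j\in\{0,1\}$, define $P_j$ by taking $X$ uniform on $\mathcal X$ and, independently given $X$,

$$A\sim{\rm Bernoulli}(e(X)),\qquad Y(1)/B\sim{\rm Bernoulli}\big(\theta\{1+jg(X)\}\big).$$

Put $Y(0)=0$ and $Y=AY(1)$. The second Bernoulli parameter lies in $[\theta,2\theta]\subset[0,1]$. Write $\mathbb E_j$ for expectation under $P_j$, and $\mu_j=B\theta(1+jg)$ for its treated response.

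**Lemma 4 (Testing pair guarantees).** Both laws belong to $\mathcal P_\gamma^{\rm bd}$, and $\mu_1(x_0)-\mu_0(x_0)=B\theta\,r_{\gamma,n}$. The likelihood ratio $\Lambda_n$ of the observed sample under $P_1$ relative to $P_0$ satisfies

$$\mathbb E_0\min\{1,\Lambda_n\}\ge1/3.$$

*Proof of Lemma 4.*

1. *Membership and separation.* Assumptions 1 and 2 hold by construction. For $t<1$, the set $\{e\le t\}$ lies in a cube of side $t^{(\gamma-1)/d}$, so its probability is at most $t^{\gamma-1}$. The case $t=1$ is trivial, and Assumption 3 follows.

   Hoeffding's lemma states that a variable with values in $[0,B]$ has centered moment-generating function at most $\exp(\lambda^2B^2/8)$ [Hoeffding, 1963]. This gives Assumption 4.

   Finally, $\partial^\alpha g(x)=h^{\beta-|\alpha|}(\partial^\alpha\psi)((x-x_0)/h)$ and $h\le1$ imply $g\in H^\beta(M)$. Thus $\mu_j\in H^\beta(B\theta(1+M))\subset H^\beta(L)$. The separation follows from $g(x_0)=h^\beta$.

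2. *The likelihood ratio.* Checking the three possible values $(0,0)$, $(1,0)$, $(1,B)$ of $(A,Y)$ shows that one observation has likelihood ratio $1+W$, where
$$W=A\,g(X)\,\frac{Y/B-\theta}{1-\theta}.$$
The function $g$ vanishes outside a cube of volume $h^d$, on which $g\le h^\beta$ and $e\le h^{D-d}$. Therefore $\mathbb E_0W=0$ and
$$\mathbb E_0W^2=\frac{\theta}{1-\theta}\int_{\mathcal X}e\,g^2\,dx\le h^{2\beta+D}=\frac1n.$$
By independence, $\mathbb E_0\Lambda_n=1$ and
$$\mathbb E_0(\Lambda_n-1)^2\le(1+1/n)^n-1\le\exp(1)-1<(4/3)^2.$$
The Cauchy–Schwarz inequality now gives $\mathbb E_0\min\{1,\Lambda_n\}=1-\frac12\mathbb E_0|\Lambda_n-1|\ge\frac13$. ∎

## C Verification note

No lemma or theorem of the source is assumed. Besides elementary calculus, linear algebra, and probability, the only external result used is Hoeffding's lemma, stated in Appendix B. The source reports a Lean verification of its proof; the present proof has not been machine-checked.

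## D Proof of the main result

*Proof of Theorem 1.* In steps 1–3, fix $n\ge1$, $\gamma\in\Gamma$, and $P\in\mathcal P_\gamma$. Put $K_3=K_1(1+2B)$, so that $K_3\ge2B$.

**1. Reduction to single microcells.** Let $t\in\mathcal H_n$ and $u=t^{2\beta}\le1$. If $\Delta_n>K_3t^\beta$, then at least one of the following occurs:

- (a) some $E\in\mathcal E_t$ has $uN_E<1$;
- (b) for some integer $j\ge0$, some $E\in\mathcal E_{2^{-j}t}$ has both $uN_E\ge4^{j\beta}$ and $\|\xi_E\|_\infty>2Bt^\beta$.

To see this, suppose (a) fails. Then $t$ is feasible, so $\hat h=2^{-j}t$ for some $j\ge0$. Since $\hat h$ is feasible, all its microcells satisfy $uN_E\ge(t/\hat h)^{2\beta}=4^{j\beta}$. If (b) also fails, they all satisfy $\|\xi_E\|_\infty\le2Bt^\beta$, and Lemma 2 gives $\Delta_n\le K_3t^\beta$.

**2. The union bound.** Since $\mathbf 1_{\{uN_E<1\}}\le3\exp(-uN_E)$, event (a) has probability at most $3\Phi_t(u)$. On the $\mathcal G$-measurable event $\{uN_E\ge4^{j\beta}\}$, Lemma 1 gives

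$$\mathbb P\{\|\xi_E\|_\infty>2Bt^\beta\mid\mathcal G\}\le2p\exp(-2uN_E)\le2p\exp(-4^{j\beta})\exp(-uN_E).$$

Take expectations, sum over $E$ and $j$, and apply Lemma 3:

$$\begin{aligned}
\mathbb P\{\Delta_n>K_3t^\beta\}&\le3\Phi_t(u)+2p\sum_{j\ge0}\exp(-4^{j\beta})\,\Phi_{2^{-j}t}(u)\\
&\le K_2\Big(3+2p\sum_{j\ge0}2^{j\gamma D}\exp(-4^{j\beta})\Big)(nt^{2\beta+D})^{-\gamma}.
\end{aligned}$$

The series is bounded uniformly on $\Gamma$, because $\gamma D$ is bounded there. As $nh_{\gamma,n}^{2\beta+D}=1$, we obtain

$$\mathbb P\{\Delta_n>K_3t^\beta\}\le K_4\,(h_{\gamma,n}/t)^{(2\beta+D)\gamma}\qquad(t\in\mathcal H_n). \tag{4}$$

**3. Uniform expected risk.** We claim that, for every real $s\ge2h_{\gamma,n}$,

$$\mathbb P\{\Delta_n>K_3s^\beta\}\le K_4\,(2h_{\gamma,n}/s)^{2\beta}. \tag{5}$$

If $s>1$, the left side is zero because $\Delta_n\le2B\le K_3$. Otherwise let $t$ be the dyadic mesh in $(s/2,s]$. Then $t>h_{\gamma,n}\ge n^{-1/(2\beta+d)}$, so $t\in\mathcal H_n$. Inequality (4) implies (5), since $h_{\gamma,n}/t\le2h_{\gamma,n}/s\le1$ and $(2\beta+D)\gamma\ge2\beta$.

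With $y_0=2^\beta K_3r_{\gamma,n}$, inequality (5) reads $\mathbb P\{\Delta_n>y\}\le K_4(y_0/y)^2$ for $y\ge y_0$. Hence

$$\mathbb E\Delta_n\le y_0+\int_{y_0}^\infty K_4(y_0/y)^2\,dy=2^\beta K_3(1+K_4)\,r_{\gamma,n}.$$

This proves the adaptive upper bound.

**4. The bounded-subclass lower bound.** Fix $n\ge1$, $\gamma>1$, and $x_0\in\mathcal X$, and take the pair of Definition 4. For any scalar estimator $T$, the triangle inequality and Lemma 4 give

$$\begin{aligned}
\mathbb E_0|T-\mu_0(x_0)|+\mathbb E_1|T-\mu_1(x_0)|&\ge\mathbb E_0\Big[\min\{1,\Lambda_n\}\big(|T-\mu_0(x_0)|+|T-\mu_1(x_0)|\big)\Big]\\
&\ge\tfrac13B\theta\,r_{\gamma,n}.
\end{aligned}$$

The larger of the two risks is at least half this amount. Thus $R_{\rm bd}\ge c\,r_{\gamma,n}$ with $c=B\theta/6$, which depends only on $d,\beta,B,L$.

**5. Comparison of the risks.** Inclusion of the classes gives $R_{\rm bd}\le R_{\rm pt}$. Evaluating a function-valued estimator at $x_0$ gives $R_{\rm pt}\le R_\infty$. Step 3, applied to any compact subinterval of $(1,\infty)$ containing $\gamma$, gives $R_\infty\le K_\gamma r_{\gamma,n}$ for every $n\ge1$. ∎

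## References

CausalSmith. Manuscript on minimax recovery of the treated causal response under a global propensity-tail restriction (descriptive title). Machine-generated by the CausalSmith research pipeline, n.d.

Jacob Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025. Version of September 2026.

Jacob Dorn. Companion note on regression rates under weak overlap (descriptive title), 2026. Cited as reported in CausalSmith [n.d.] and Dorn [2025].

William Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

Stéphane Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14(1):1–27, 2005.

László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

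Samuel Karlin. Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17(4):373–401, 1967.

Xinwei Ma and Jingshen Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115(532):1851–1860, 2020.

Charles J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10(4):1040–1053, 1982.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
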